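# Tractable extensions of metrics and the generalized minimum 0-extension problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized minimum 0-extension problem $\mathtt{0\text{-}Ext}[\mu,F]$ is specified by a finite metric space $(V,\mu)$ and a set $F$ of pairs of points. Dvorak and Kolmogorov proved that it is tractable if $\mu$ is $F$-orientable modular, and NP-hard otherwise. A hard problem can become tractable when new points are added to the space. We ask for which $(\mu,F)$ this is possible, exactly or after distorting the distances.

For a finite-dimensional normed space, with $F$ consisting of the translates of finitely many pairs, we determine the worst-case distortion over all finite subsets. It is at most $D$ if and only if the norm is within a factor $D$ of an $L_1$-norm that is additive on the given pairs, suitably oriented. On norms, therefore, orientable modular graphs do no better than hypercubes. For general finite metrics we prove that the question is undecidable, both when $F$ is empty and when $\mu$ is an $\ell_1$-metric and $F$ is arbitrary.

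Finally, for modular metrics we give a criterion that can be checked in polynomial time.

## 1 Introduction

Let $(V,\mu)$ be a finite metric space and let $F\subseteq\binom V2$. An instance of $\mathtt{0\text{-}Ext}[\mu,F]$ asks for $x\in V^n$ minimizing

$$\sum_{i}\sum_{v\in V}c_{vi}\,\mu(x_i,v)+\sum_i\sum_{\{u,v\}\in F}c_{uv;i}\min\{\mu(x_i,u),\mu(x_i,v)\}+\sum_{i<j}c_{ij}\,\mu(x_i,x_j),\tag{1}$$

where all costs are nonnegative. For $F=\varnothing$ this is the multifacility location problem. The set $V$ plays two roles in (1): it holds the existing facilities, and it lists the sites available to the new ones. We study what can be gained by allowing more sites.

### 1.1 Complexity classification and extensions

Write $I(x,y)=\{z:\mu(x,z)+\mu(z,y)=\mu(x,y)\}$. A *median* of $x,y,z$ is a point of $I(x,y)\cap I(y,z)\cap I(x,z)$, and $\mu$ is *modular* if all triples have medians. The graph $H_\mu$ joins distinct $x,y$ by an edge of length $\mu(x,y)$ when $I(x,y)=\{x,y\}$.

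An orientation of $H_\mu$ is *admissible* if opposite edges of every 4-cycle point the same way. A modular metric is *$F$-orientable* if it has an admissible orientation in which, for each pair in $F$, all shortest paths between its two points are directed from the same end. The following theorem extends the classification of Karzanov [12] and Hirai [7] for $F=\varnothing$.

**Theorem 1** (Dvorak and Kolmogorov [6]). *For rational $\mu$, the problem $\mathtt{0\text{-}Ext}[\mu,F]$ is solvable in polynomial time if $\mu$ is $F$-orientable modular, and is NP-hard otherwise.*

This condition does not pass to subspaces. Three equidistant points give the NP-hard multiway cut problem, but adding a center produces a star, which is tractable. This suggests the following definition.

**Definition 2.** A *tractable extension* of $(\mu,F)$ is a finite metric space $(V',\mu')$ that contains $(V,\mu)$ isometrically and is $F$-orientable modular. We let $c(\mu,F)$ be the infimum of the numbers $D\ge1$ for which some metric $\tilde\mu$ on $V$ with $\mu\le\tilde\mu\le D\mu$ is such that $(\tilde\mu,F)$ has a tractable extension.

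A tractable extension turns every instance of (1) into a polynomially solvable relaxation of the same form. Our question is which $(\mu,F)$ have one, and how large $c(\mu,F)$ must be otherwise.

### 1.2 Our results

**Normed spaces.** In location theory, distances usually come from a norm. Let $(X,\|\cdot\|)$ be a finite-dimensional real normed space, and let $U$ be a finite, possibly empty, set of nonzero vectors. For finite $S\subset X$ let $\mu_S$ be the induced metric, and let $F_S$ consist of the pairs $\{x,x+u\}\subseteq S$ with $u\in U$. We call a norm $\rho$ on $X$ an *$L_1$-norm* if $(X,\rho)$ is linearly isometric to a subspace of an $L_1$-space.

**Theorem 3.** *For $D\ge1$ the following are equivalent.*

*(a) $c(\mu_S,F_S)\le D$ for every finite $S\subset X$.*

*(b) There are an $L_1$-norm $\rho$ with $\|x\|\le\rho(x)\le D\|x\|$ for all $x$, and signs $\sigma_u\in\{\pm1\}$, such that $\rho\big(\sum_{u\in U}\sigma_uu\big)=\sum_{u\in U}\rho(u)$.*

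*If they hold, then the extensions in (a) can be taken to be weighted hypercubes.*

On a hypercube the relaxation is a single minimum cut problem. Thus, measured by worst-case distortion on a norm, the whole tractable class of Theorem 1 is no stronger than minimum cut. This is special to norms: some modular lattices are arbitrarily far from every $\ell_1$-metric (Remark 1).

**Corollary 4.** *Let $c^*=\sup_S c(\mu_S,F_S)$.*

*(a) For $X=\ell_\infty^d$ and $U=\varnothing$ we have $c^*=\kappa_d:=\mathbb E|\varepsilon_1+\dots+\varepsilon_d|$, where the $\varepsilon_j$ are independent uniform signs. In particular, $\kappa_3=3/2$ and $\kappa_d\sim\sqrt{2d/\pi}$.*

*(b) For Euclidean $X$ we have $c^*=1$ if and only if the vectors of $U$ are parallel. For the plane with $U=\{e_1,e_2\}$ we have $c^*=\sqrt2$.*

**General metrics.** The condition of Theorem 1 is easy to test. Its closure under subspaces cannot be tested at all.

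**Theorem 5.** *No algorithm, given an integer-valued metric $\mu$ and a set $F$, always halts, accepts when $(\mu,F)$ has a tractable extension, and rejects when $c(\mu,F)>1$. This remains true under either of the following restrictions:*

*(a) $F=\varnothing$;*

*(b) $\mu$ is an $\ell_1$-metric whose nonzero distances are within a factor $1+\varepsilon$ of each other, for any fixed $\varepsilon>0$.*

*In both cases, the size of a smallest tractable extension, when one exists, has no computable bound in terms of the input length.*

In case (b), the pair $(\mu,\varnothing)$ always extends to a hypercube, so the undecidability comes entirely from $F$.

**Modular metrics.** An *orbit* of $H_\mu$ is a class of the equivalence relation on edges generated by being opposite in a 4-cycle. Call an orbit *active* if it meets a shortest path between the two points of some pair in $F$. Let $K_{3,3}^-$ be $K_{3,3}$ with one edge deleted.

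**Theorem 6.** *Let $\mu$ be modular. Then $(\mu,F)$ has a tractable extension if and only if both of the following hold:*

*(i) $H_\mu$ has no induced $K_{3,3}^-$;*

*(ii) the edges of the active orbits can be oriented so that opposite edges of 4-cycles point the same way and, for each pair in $F$, all shortest paths between its points are directed from the same end.*

*These conditions can be checked in polynomial time.*

If $\mu$ is already orientable modular, then (ii) is equivalent to $F$-orientability. So in this case hardness caused by $F$ is never removed by adding points.

### 1.3 Related work

**Discrete relaxations.** Karzanov [13] showed that a rational metric embeds, after scaling, in a *frame* (a special kind of orientable modular graph) exactly when its tight span has dimension at most two. Chalopin, Chepoi, Hirai and Osajda [5] embedded every swm-graph in an orientable modular graph. For $F=\varnothing$ and unit lengths, the sufficiency in Theorem 6 is their result. Relaxations on star-shaped domains were developed in [10], and Hirai and Iwamasa [9] gave a polynomial-time test for their existence. We know of no earlier treatment of arbitrary orientable modular extensions, with or without $F$.

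**Sources of the techniques.** The main step of Theorem 3 can be read as a nonlinear relative of Kakutani's theorem on abstract $L$-spaces [11]. Linearization by invariant means is standard [2]. The idea that minimizers of displacement are closed under lattice operations appears in Willis's theory of tidy subgroups [20].

Encoding groups in modular lattices is classical; see Lipshitz [17]. Kühne and Yashfe [15] used Slobodskoi's theorem to prove that multilinear representability of matroids is undecidable, and undecidability of isometric embedding into CAT(0) spaces was shown in [21]. For Theorem 5 we must prescribe every distance in advance and must allow targets that are not lattices. We encode the group by a covering of a simplicial complex, which is trivial over the union of any two simplices. The distances then do not depend on the covering.

Section 2 collects the facts we need about modular graphs, and Section 3 those about metric lattices. Theorems 3, 5 and 6 are proved in Sections 4, 5 and 6, respectively. Section 7 lists open questions.

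## 2 Background on orientable modular graphs

**Modular complexes.** A *modular complex* $\Gamma$ is the graph of a finite modular metric together with an admissible orientation. It is acyclic, and so defines a partial order $\preceq$. We write $\mu$ for its metric. Cartesian products of modular complexes are modular complexes, with the sum metric and the product order [7]. A sequence of points is a *shortest subpath* if its consecutive distances add up to the distance between its ends.

**Theorem 7** ([1, 14]). *If $\mu$ is modular, then $H_\mu$ is bipartite and its edge lengths are constant on orbits. Its shortest paths are the same as for unit lengths, and each of them uses the minimum possible number of edges from every orbit. Conversely, positive lengths that are constant on the orbits of a modular graph define a modular metric with that graph.*

**Lemma 8** ([7]; [6, Sections 2, 5.1 and 5.2]). *The following hold in a modular complex.*

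*(a) If $p\preceq q$, then the shortest $p$–$q$ paths are exactly the directed ones, and $I(p,q)=\{x:p\preceq x\preceq q\}$.*

*(b) Two elements with a common upper bound have a least upper bound.*

*(c) If $p\preceq q$, and $(p,a,b)$ and $(a,b,q)$ are shortest subpaths, then $a\preceq b$.*

By (a), a tractable extension of $(\mu,F)$ amounts to an isometric embedding into a modular complex under which each pair in $F$ becomes comparable.

**Theorem 9** ([5, Theorem 6.1]; see [6, Section 5.6]). *Let $p,q$ be vertices of a modular complex. Order $I(p,q)$ by letting $x\le y$ when $(p,x,y,q)$ is a shortest subpath. Then $I(p,q)$ is a modular lattice. The meet of $x,y$ is the unique median of $p,x,y$, and their join is the unique median of $x,y,q$.*

**Theorem 10** ([5]; see [8, Theorem 2.13]). *A modular graph with unit lengths and no induced $K_{3,3}^-$ embeds isometrically in a modular complex whose edges have length $1/2$.*

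**Height functions.** We will use the following standard observation.

**Lemma 11.** *Let $\theta$ be an antisymmetric function on the ordered edges of a modular graph, and suppose that it sums to zero around every 4-cycle. Then $\theta(x,y)=\eta(y)-\eta(x)$ for some function $\eta$ on the vertices.*

*Proof.* Fix a vertex $o$. We show by induction on the number of edges that all shortest $o$–$x$ paths have the same sum, which we call $\eta(x)$. Suppose that two such paths enter $x$ from distinct neighbors $x_1,x_2$. A median $z$ of $o,x_1,x_2$ is adjacent to both and lies on shortest paths from $o$ to both. The 4-cycle $(z,x_1,x,x_2)$ then gives the induction step. Since the graph is bipartite, every edge is the last edge of a shortest path from $o$. ∎

Applying this to the signed edge lengths of a modular complex gives a *height function* $\eta$. It satisfies $|\eta(x)-\eta(y)|\le\mu(x,y)$, with equality for comparable $x,y$.

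## 3 Metric lattices

A *metric lattice* is a lattice $\mathcal L$, possibly infinite, with a strictly increasing function $v:\mathcal L\to\mathbb R$ such that $v(x)+v(y)=v(x\wedge y)+v(x\vee y)$. Such a lattice is modular, and $\mu(x,y)=v(x\vee y)-v(x\wedge y)$ is a metric [3, Chapter X]. We have

$$2v(x\vee y)=v(x)+v(y)+\mu(x,y),\qquad 2v(x\wedge y)=v(x)+v(y)-\mu(x,y),\tag{2}$$

$$\mu(x\vee x',y\vee y')+\mu(x\wedge x',y\wedge y')\le\mu(x,y)+\mu(x',y').\tag{3}$$

Inequality (3) is proved in [3, Chapter X] for $x'=y'$, and the general case follows by applying this twice. By (2), $\mu(x,y)\ge v(y)-v(x)$, with equality exactly when $x\le y$. The Hasse diagram of a finite metric lattice is a modular complex with the same metric and order [6, Section 2].

**Lemma 12.** *In a metric lattice, $z\in I(x,y)$ implies $x\wedge y\le z\le x\vee y$.*

*Proof.* By (3),

$$\mu(z,x\vee y)+\mu(x\wedge y,z)\le\mu(x,z)+\mu(y,z)=\big(v(x\vee y)-v(z)\big)+\big(v(z)-v(x\wedge y)\big).$$

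Each distance on the left is at least the corresponding bracket, so both are equalities. ∎

**Lemma 13.** *In a modular complex, $I(p,q)$ is a metric lattice with $v=\mu(p,\cdot)$ and with the induced metric. If $p\preceq q$, its order is $\preceq$. Every vertex $x$ is at distance $\frac12(\mu(p,x)+\mu(x,q)-\mu(p,q))$ from some point of $I(p,q)$.*

*Proof.* The description of meets and joins as medians in Theorem 9 gives (2), and hence the first claim. The second follows from Lemma 8(a). For the third, take a median of $p,q,x$. ∎

**Lemma 14.** *Let $f_j:X\to\mathcal L_j$, $j\in J$, be maps from a set $X$ to metric lattices. Suppose that the limits $\rho(x,y)=\lim_j\mu(f_j(x),f_j(y))$ along an ultrafilter on $J$ are finite. Then there is a map $f$ from $X$ to a metric lattice with $\mu(f(x),f(y))=\rho(x,y)$. Moreover, $f(x)\le f(y)$ whenever $f_j(x)\le f_j(y)$ for all $j$.*

*Proof.* Fix $x_0\in X$. Consider the families $a\in\prod_j\mathcal L_j$ at finite limit distance from $(f_j(x_0))_j$, and identify those at limit distance zero. By (3), coordinatewise meets and joins are well defined on the quotient. Put $v(a)=\lim_j\big(v(a_j)-v(f_j(x_0))\big)$. Identities (2) pass to the limit, so we obtain a metric lattice whose metric is the limit distance. Take $f(x)=(f_j(x))_j$. ∎

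## 4 Normed spaces: proof of Theorem 3

We first replace the given embeddings by a norm, then move this norm into a metric lattice, and finally show that it is an $L_1$-norm.

Call a pseudometric on $X$ *approximable* if, for every finite $S\subset X$ and every $\varepsilon>0$, some map from $S$ to a modular complex reproduces it with additive error at most $\varepsilon$. Approximable pseudometrics are closed under pointwise limits, positive multiples, and pullbacks by maps $X\to X$. By taking Cartesian products, they are also closed under sums. A norm is called approximable if its metric is.

Fix a translation-invariant mean $\mathbb M$ on the bounded real functions on the abelian group $X$. On any finite family of functions, $\mathbb M$ is a limit of convex combinations of point evaluations.

### 4.1 Linearization

**Lemma 15.** *Condition (a) of Theorem 3 implies that there are an approximable norm $\rho$ with $\|\cdot\|\le\rho\le D\|\cdot\|$ and signs $\sigma_u$ such that $\rho(\sum_u\sigma_uu)=\sum_u\rho(u)$.*

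*Proof.* For each finite $S\ni0$ and each $\varepsilon>0$, embed $S$ in a modular complex with distortion at most $D+\varepsilon$ so that the pairs of $F_S$ become comparable. Pull back the metric and the height function, the latter normalized to vanish at $0$. Take pointwise limits along an ultrafilter as $S$ grows and $\varepsilon\to0$. We obtain an approximable metric $\rho_0$ and a function $\eta_0$ on $X$ such that

$$\|x-y\|\le\rho_0(x,y)\le D\|x-y\|,\qquad|\eta_0(x)-\eta_0(y)|\le\rho_0(x,y).$$

The last inequality is an equality when $y-x\in U$. For $u\in U$, the function $x\mapsto\eta_0(x+u)-\eta_0(x)$ is continuous and never zero. It therefore has a constant sign $\sigma_u$. Define

$$\rho_1(z)=\mathbb M_x\,\rho_0(x,x+z),\qquad\eta(z)=\mathbb M_x\big(\eta_0(x+z)-\eta_0(x)\big).$$

Since $\rho_1(z-y)=\mathbb M_x\,\rho_0(x+y,x+z)$, this expression is an approximable metric in $y,z$. In particular, $\rho_1$ is even and subadditive. The function $\eta$ is additive, $|\eta|\le\rho_1$, and $\eta(\sigma_uu)=\rho_1(u)$.

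By subadditivity, $\rho(z)=\lim_{k\to\infty}\rho_1(kz)/k$ exists. The function $\rho$ is even, subadditive, and homogeneous for positive integers, and $\|\cdot\|\le\rho\le D\|\cdot\|$. Hence it is continuous and is a norm. It is approximable and satisfies $|\eta|\le\rho\le\rho_1$. Thus $\eta(\sigma_uu)=\rho(u)$, and

$$\sum_u\rho(u)=\eta\Big(\sum_u\sigma_uu\Big)\le\rho\Big(\sum_u\sigma_uu\Big).$$

The reverse inequality is the triangle inequality. ∎

### 4.2 From modular complexes to lattices

A modular complex need not be a lattice. However, a finite subset of a normed space lies almost between two distant points, and intervals are lattices.

**Lemma 16.** *If $\rho$ is an approximable norm, then $(X,\rho)$ embeds isometrically, as a metric space, in a metric lattice.*

*Proof.* The convex function $\rho$ is differentiable at some $z\ne0$. Hence, for each $x$,

$$\rho(tz+x)+\rho(tz-x)-\rho(2tz)=t\big(\rho(z+x/t)+\rho(z-x/t)-2\rho(z)\big)\longrightarrow0\quad\text{as }t\to\infty.$$

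Given a finite $S$ and $\varepsilon>0$, choose $t$ so that this quantity is at most $\varepsilon$ for all $x\in S$. Map $S\cup\{\pm tz\}$ to a modular complex with error at most $\varepsilon$, and let $p,q$ be the images of $\pm tz$. By Lemma 13, the image of each $x\in S$ is within $2\varepsilon$ of $I(p,q)$. So $S$ maps to the metric lattice $I(p,q)$ with error at most $5\varepsilon$. Extend these maps to $X$ arbitrarily, and apply Lemma 14 as $S$ grows and $\varepsilon\to0$. ∎

### 4.3 Norms inside metric lattices

**Theorem 17** (Lindenstrauss and Pełczyński [16, Theorem 7.3]). *A norm $\rho$ on $X$ is an $L_1$-norm if and only if the following holds. Whenever finite families $(x_i)$ and $(y_j)$ satisfy $\sum_i|\phi(x_i)|\le\sum_j|\phi(y_j)|$ for all $\phi\in X^*$, they also satisfy $\sum_i\rho(x_i)\le\sum_j\rho(y_j)$.*

**Proposition 18.** *If $(X,\rho)$ has an isometric embedding $f$ into a metric lattice $\mathcal L$, then $\rho$ is an $L_1$-norm.*

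*Proof.* Let $g:X\to\mathcal L$ be a map within distance $C$ of $f$ at every point. For $z\in X$ and $k\ge1$, invariance of the mean gives

$$k\,\mathbb M_x\,\mu(g(x),g(x+z))\ge\mathbb M_x\,\mu(g(x),g(x+kz))\ge k\rho(z)-2C.$$

Letting $k\to\infty$, we get

$$\mathbb M_x\,\mu(g(x),g(x+z))\ge\rho(z).\tag{4}$$

Call $g$ *tight* if it is at bounded distance from $f$ and (4) is an equality for every $z$. All translates $f(\cdot+a)$ are tight.

Suppose that $g$ and $g'$ are tight. By (3), the pointwise join and meet of $g,g'$ are at bounded distance from $f$, and their two means in (4) add up to at most $2\rho(z)$. Each mean is at least $\rho(z)$, so both maps are tight. Consequently, for every nonempty finite $S\subset X$, the maps

$$f_S^+(x)=\bigvee_{a\in S}f(x+a),\qquad f_S^-(x)=\bigwedge_{a\in S}f(x+a)$$

are tight. The function $\ell_S(x)=v(f_S^+(x))-v(f_S^-(x))$ is bounded, and we put $h(S)=\mathbb M_x\,\ell_S(x)$. Clearly $h$ vanishes on singletons. We establish two further properties.

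*Additivity.* Let $S'=S\cup(S+z)$. Then $f^+_{S'}(x)=f_S^+(x)\vee f_S^+(x+z)$, and dually for $f^-_{S'}$. By (2),

$$2\ell_{S'}(x)=\ell_S(x)+\ell_S(x+z)+\mu\big(f_S^+(x),f_S^+(x+z)\big)+\mu\big(f_S^-(x),f_S^-(x+z)\big).$$

Taking means and using tightness gives $h(S')=h(S)+\rho(z)$.

*Monotonicity.* Suppose that $S$ lies in the convex hull of a finite set $T$. For fixed $x$, the set

$$\{a\in X:f_T^-(x)\le f(x+a)\le f_T^+(x)\}$$

contains $T$. It is convex by Lemma 12, since $f$ is an isometry. So it contains $S$. This gives $\ell_S(x)\le\ell_T(x)$ for all $x$, and hence $h(S)\le h(T)$.

Now let $(x_i)$ and $(y_j)$ satisfy the hypothesis in Theorem 17. Let $S$ be the set of all sums $\sum_i\pm x_i$, and $T$ the set of all sums $\sum_j\pm y_j$. Their convex hulls have support functions $\sum_i|\phi(x_i)|$ and $\sum_j|\phi(y_j)|$, so $S$ lies in the convex hull of $T$. By additivity and monotonicity,

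$$2\sum_i\rho(x_i)=h(S)\le h(T)=2\sum_j\rho(y_j).$$

Theorem 17 completes the proof. ∎

### 4.4 Proofs of Theorem 3 and Corollary 4

*Proof of Theorem 3.* Lemmas 15 and 16 and Proposition 18 show that (a) implies (b).

Conversely, assume (b), and let $\Phi:(X,\rho)\to L_1(\Omega)$ be a linear isometry. The equality in (b) means that, at almost every $\omega$, no two of the numbers $\Phi(\sigma_uu)(\omega)$ have opposite signs. After multiplying $\Phi$ by a function with values $\pm1$, we may assume that they are all nonnegative.

Fix a finite $S$. For a nonempty proper subset $A\subset S$, let $w_A$ be the measure of the set of $(\omega,t)\in\Omega\times\mathbb R$ for which $\{x\in S:\Phi(x)(\omega)>t\}=A$. Then

$$\rho(x-y)=\sum_Aw_A\,|\mathbf 1_A(x)-\mathbf 1_A(y)|\qquad(x,y\in S).$$

So $(S,\rho)$ embeds isometrically in a weighted hypercube with one coordinate for each $A$ with $w_A>0$. For such $A$, if $x\in A$ and $x+\sigma_uu\in S$, then $x+\sigma_uu\in A$. Hence the pairs of $F_S$ are comparable in the hypercube. ∎

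*Proof of Corollary 4.* (a) By Theorem 3, it remains to compute the distance from $\ell_\infty^d$ to the $L_1$-norms. This value is known [18], and we include the short argument.

The $L_1$-norm $\rho(x)=\mathbb E|\sum_j\varepsilon_jx_j|$ lies between $\|x\|_\infty$ and $\kappa_d\|x\|_\infty$. For the lower bound, note that $\mathbb E|\phi(\varepsilon)|$ is convex in $\phi$ and invariant under permutations and sign changes of the coordinates. It is therefore at least $\frac{\kappa_d}{d}\sum_j|\phi(e_j)|$. Integrating, every $L_1$-norm satisfies $\mathbb E\rho(\varepsilon)\ge\frac{\kappa_d}d\sum_j\rho(e_j)$, and this forces $D\ge\kappa_d$.

(b) The Euclidean norm is a strictly convex $L_1$-norm, which gives the first claim. For the second, Theorem 3(b) implies $2\le\rho(e_1)+\rho(e_2)=\rho(\sigma_1e_1+\sigma_2e_2)\le\sqrt2D$. The $\ell_1$-norm attains $D=\sqrt2$. ∎

**Remark 1.** Theorem 3 cannot be proved by embedding modular complexes in $\ell_1$. Map each $k\times k$ matrix over $\mathbb F_2$ to its graph in the subspace lattice of $\mathbb F_2^{2k}$. The distance between $M$ and $M'$ becomes $2\operatorname{rank}(M-M')$. The random walk that adds $ab^{\mathsf T}$, with $a,b$ uniform, has nontrivial eigenvalues $2^{-r}\le1/2$. Hence, in any $\ell_1$-metric on the matrices, the average distance is at most twice the average step. The average rank exceeds $k-1$, so the $\ell_1$-distortion is at least $(k-1)/2$.

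## 5 Undecidability: proof of Theorem 5

We use Slobodskoi's theorem in the following form.

**Theorem 19** ([19]; see [4, Section 2]). *There is a finitely presented group $G$ for which the following two sets of words are recursively inseparable: the words that are trivial in $G$, and the words that are nontrivial in some finite quotient of $G$.*

### 5.1 The construction

Given a word $g$, compute a finite connected 2-dimensional simplicial complex $\Sigma$ with fundamental group $G$, having $N\ge4$ vertices, in which $g$ is represented by a simple cycle $(s_0,s_1,\dots,s_k=s_0)$ with $k\ge3$. For example, add to the presentation a new generator equal to $g$, and triangulate the presentation complex.

List the simplices along the cycle as $\sigma_0,\dots,\sigma_{2k}$, where $\sigma_{2i}=\{s_i\}$ and $\sigma_{2i+1}=\{s_i,s_{i+1}\}$. We introduce the following symbols, each with a *support* and a *level*.

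- For each simplex $\sigma$, there are a symbol $Z_\sigma$ of level 0 and a symbol $A_\sigma$ of level 3, both with support $\sigma$.
- For $0\le i\le2k$, there is a symbol $Y_i$ of level 1 with support $\sigma_i$.

Let $e,e'$ be symbols with levels $t,t'$ whose supports intersect in $\tau$. Put

$$r(e,e')=\begin{cases}0&\text{if }\tau=\varnothing,\\ 3(|\tau|-1)+\min\{t,t'\}&\text{otherwise.}\end{cases}$$

There is one exception: $r(Y_i,Y_j)=r(Y_j,Y_i)=0$ when $i\le1$ and $j\ge2k-1$. Write $r(e)=r(e,e)$.

If $|\sigma|=1$, then $r(Z_\sigma,\cdot)=0$, and we merge all these symbols into a single symbol $\bot$. We also add a symbol $\top$ with $r(\top)=3N$ and $r(e,\top)=r(\top,e)=r(e)$. On the resulting set $E$ define

$$\mu_0(e,e')=r(e)+r(e')-2r(e,e'),$$

and write $e\le e'$ if $r(e,e')=r(e)$. Then $\bot\le e\le\top$ for all $e$, and $\mu_0(e,e')>0$ for distinct symbols.

A *realization* is a map $e\mapsto\hat e$ from $E$ to a metric lattice with two properties:

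- $\mu(\hat e,\hat e')\ge\mu_0(e,e')$ for all $e,e'$;
- if $e\le e'$, then $\hat e\le\hat e'$ and $\mu(\hat e,\hat e')=\mu_0(e,e')$.

**Lemma 20.** *If $g$ is nontrivial in a finite quotient of $G$, then $\mu_0$ is a metric and has an isometric realization in a finite metric lattice.*

*Proof.* Take the finite regular covering of $\Sigma$ associated with the quotient. Transport along our cycle permutes the fiber over $s_0$ without fixed points. Color this fiber with three colors so that each point and its image have different colors.

Let $\tilde\Sigma$ consist of three disjoint copies of the covering, and let $m$ be its degree. Let $B_0$ contain, from the $j$-th copy, the points of color $j$ over $s_0$. Then $|B_0|=m/3$. Transporting $B_0$ along the cycle gives a set $B_i$ of lifts of $\sigma_i$ for each $i$. By construction, $B_0\cap B_{2k}=\varnothing$.

Let $W$ be the space of $\mathbb F_2$-valued functions on the vertices of $\tilde\Sigma$. Its subspaces form a finite metric lattice with $v=3\dim/m$. For a simplex $\sigma$ and a set $B$ of its lifts, let $W(\sigma,B)$ consist of the functions that are supported over $\sigma$ and sum to zero on every lift of $\sigma$ outside $B$. Then

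$$v(W(\sigma,B))=3(|\sigma|-1)+3|B|/m.$$

If $\sigma\cap\sigma'=\varnothing$, then $W(\sigma,B)\cap W(\sigma',B')=0$. If $\tau=\sigma\cap\sigma'$ is nonempty, each lift of $\sigma$ or $\sigma'$ contains exactly one lift of $\tau$. With the obvious notation for restriction,

$$W(\sigma,B)\cap W(\sigma',B')=W(\tau,\;B|_\tau\cap B'|_\tau).$$

Set $\hat Z_\sigma=W(\sigma,\varnothing)$, $\hat A_\sigma=W(\sigma,\text{all lifts})$, $\hat Y_i=W(\sigma_i,B_i)$ and $\hat\top=W$. When $\sigma_i$ and $\sigma_j$ meet, the restrictions of $B_i$ and $B_j$ coincide, except in the exceptional case, where they are $B_0$ and $B_{2k}$. Hence $v(\hat e\cap\hat e')=r(e,e')$ for all $e,e'$. The lemma follows from (2). ∎

**Lemma 21.** *If a realization exists, then $g\ne1$ in $G$.*

*Proof.* Normalize $v$ so that $v(\hat\bot)=0$. Then $v(\hat e)=r(e)$, and (2) gives $v(\hat e\wedge\hat e')\le r(e,e')$.

Let $\tau\subseteq\sigma$ be simplices. We have $Z_\tau\le A_\tau\le A_\sigma$ and $Z_\tau\le Z_\sigma\le A_\sigma$. Since $r(A_\tau,Z_\sigma)=r(Z_\tau)$, we get $\hat A_\tau\wedge\hat Z_\sigma=\hat Z_\tau$. Therefore

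$$v(\hat A_\tau\vee\hat Z_\sigma)=3|\tau|+3(|\sigma|-1)-3(|\tau|-1)=r(A_\sigma),$$

and so $\hat A_\tau\vee\hat Z_\sigma=\hat A_\sigma$.

Let $P_\sigma$ be the lattice interval $[\hat Z_\sigma,\hat A_\sigma]$. By the transposition principle for modular lattices, $x\mapsto x\vee\hat Z_\sigma$ is a bijection $P_\tau\to P_\sigma$. These bijections compose correctly along inclusions of simplices, because $\hat Z_\tau\le\hat Z_\sigma$.

Each edge $\{s,s'\}$ thus defines a transport $P_{\{s\}}\to P_{\{s,s'\}}\to P_{\{s'\}}$. Transport around a triangle $\sigma$ is the identity, since it is compatible with the bijections to $P_\sigma$. We obtain an action of $G$ on $P_{\{s_0\}}$.

Now let $i$ be even and $|i-j|=1$. Then $\hat Y_i\in P_{\sigma_i}$ and $\hat Y_i\vee\hat Z_{\sigma_j}\le\hat Y_j$. Both sides of this inequality have value 4 under $v$, so they are equal. Hence transport along the cycle takes $\hat Y_0$ to $\hat Y_{2k}$. These elements differ, since $\mu_0(Y_0,Y_{2k})=2$. So $g$ acts nontrivially. ∎

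### 5.2 Completing the proof

Given $g$, first test whether $\mu_0$ is a metric. If it is not, then $g$ is trivial in every finite quotient by Lemma 20, and we place $g$ with the trivial words.

Assume now that $\mu_0$ is a metric. The relation $\le$ is then transitive, because $e\le e'$ means $\mu_0(e,e')=r(e')-r(e)$, and $r=\mu_0(\bot,\cdot)$. In each of the cases (a) and (b) we compute a pair $(\mu,F)$ with these two properties:

- if $g$ is nontrivial in a finite quotient, then $(\mu,F)$ has a tractable extension;
- if $c(\mu,F)=1$, then a realization exists.

By Lemma 21, the second property shows that $g=1$ implies $c(\mu,F)>1$. An algorithm as in Theorem 5 would therefore contradict Theorem 19.

**Case (a).** Take $(\mu_0,\varnothing)$. The first property is Lemma 20.

Suppose that $c(\mu_0,\varnothing)=1$. Then $E$ maps to modular complexes with errors tending to zero. Every symbol lies in $I(\bot,\top)$. By Lemma 13, we can move the images into the interval between the images of $\bot$ and $\top$, with errors still tending to zero. The image of $\bot$ is the least element of this interval.

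Lemma 14 gives an isometric map $e\mapsto\hat e$ into a metric lattice with $\hat\bot\le\hat e$ for all $e$. Normalizing $v(\hat\bot)=0$, we have $v(\hat e)=r(e)$, and $v(\hat e\wedge\hat e')=r(e,e')$ by (2). So the map preserves order and is a realization.

**Case (b).** Let $V=\{e^i:e\in E,\ i\in\{1,2,3,4\}\}$. Call $e^1,e^2$ *lower* points and $e^3,e^4$ *upper* points. Let $\Delta$ be the diameter of $\mu_0$, and choose an integer $R$ with $2R\ge|V|\Delta$ and $2R\ge\Delta/\varepsilon$. For distinct points put

$$\mu(e^i,e'^j)=\mu_0(e,e')+2R,\qquad\text{and let}\qquad F=\big\{\{e^i,e'^j\}:e\le e',\ i\le2<j\big\}.$$

The nonzero distances are within a factor $1+\varepsilon$ of each other.

To see that $\mu$ is an $\ell_1$-metric, let $\delta_A$ denote the cut pseudometric of $A\subseteq V$. Put $T=2R+\Delta$ and $\gamma_{ab}=T-\mu(a,b)\in[0,\Delta]$ for $a\ne b$. The function $\delta_{\{a\}}+\delta_{\{b\}}-\delta_{\{a,b\}}$ equals 2 on the pair $\{a,b\}$ and 0 on all other pairs. Hence

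$$2\mu=\sum_a\Big(T-\sum_{b\ne a}\gamma_{ab}\Big)\delta_{\{a\}}+\sum_{\{a,b\}}\gamma_{ab}\,\delta_{\{a,b\}},$$

and all coefficients are nonnegative.

For the first property, take the finite lattice of Lemma 20 and multiply it by $\{0,1\}^V$, with each coordinate of length $R$. Let $\chi$ be the indicator vector of the lower points. Send $e^i$ to the pair consisting of $\hat e$ and the vector $\chi$ with coordinate $e^i$ flipped. This map is isometric, and it makes each pair of $F$ comparable.

For the second property, let $0<\delta<1$. Embed $V$ in a modular complex, with metric $\mu'$, so that $\mu\le\mu'\le\mu+\delta$ on $V$ and the pairs of $F$ are comparable. Since $4R>2R+\Delta+\delta$, no three distinct points of $V$ form a shortest subpath. By Lemma 8(a), they do not form a chain either.

The graph $(V,F)$ is connected and bipartite, and at each vertex all its edges point up or all point down. After reversing the orientation if necessary, the lower point of each pair in $F$ precedes the upper point. Define

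$$\tilde e=\bigvee\{e'^i:e'\le e,\ i\le2\}.$$

This join exists by Lemma 8(b), and $e^1,e^2\preceq\tilde e\preceq e^3,e^4$. The map $e\mapsto\tilde e$ preserves order, so its image lies in the metric lattice $I(\tilde\bot,\tilde\top)$.

Put $a_i=\mu'(e^i,\tilde e)$. We have $a_i+a_j\ge2R$ for all $i\ne j$ by the triangle inequality. For $i\le2<j$, Lemma 8(a) gives $a_i+a_j=\mu'(e^i,e^j)\le2R+\delta$. Thus

$$2a_1+2R\le(a_1+a_3)+(a_1+a_4)\le4R+2\delta.$$

By symmetry, $a_i\le R+\delta$ for all $i$, and then also $a_i\ge R-\delta$. For any $e,e'$ it follows that

$$\mu'(\tilde e,\tilde e')\ge\mu'(e^1,e'^3)-2R-2\delta\ge\mu_0(e,e')-2\delta.$$

If $e\le e'$, then $(e^1,\tilde e,\tilde e',e'^3)$ is a shortest subpath, and so $\mu'(\tilde e,\tilde e')\le\mu_0(e,e')+3\delta$. All distances between the points $\tilde e$ are at most $\mu'(\tilde\bot,\tilde\top)\le\Delta+3$. Applying Lemma 14 as $\delta\to0$ yields a realization.

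**Size of extensions.** Suppose that the size of a smallest extension had a computable bound. We could then list all admissibly oriented modular graphs up to that size, and all placements of $V$ that make the pairs of $F$ comparable. By Theorem 7, the existence of suitable positive orbit lengths is a linear feasibility problem. This would decide whether a tractable extension exists, which we have just excluded. ∎

The same linear problem shows that if a rational metric has a tractable extension, then it has a rational one.

## 6 Modular metrics: proof of Theorem 6

Let $H=H_\mu$. Condition (i) involves six vertices at a time. Condition (ii) is a system of parity equations, with one variable for each edge of an active orbit and one for each pair in $F$. Both can therefore be checked in polynomial time.

### 6.1 Necessity

Let $V$ be embedded isometrically in a modular complex $\Gamma$, with the pairs of $F$ comparable.

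Suppose that $H$ has an induced $K_{3,3}^-$ with sides $\{a,b,c\}$ and $\{a',b',c'\}$ and missing edge $cc'$. By Theorem 7, we have $a',b'\in I(c,c')$, and both $a$ and $b$ are medians of $a',b',c'$. This contradicts the uniqueness in Theorem 9. So (i) holds.

Orient an edge of $H$ upwards whenever its ends are comparable in $\Gamma$. By Lemma 8(c), the opposite edge in any 4-cycle is then oriented the same way. So the oriented edges form a union of orbits. If $\{p,q\}\in F$ and $p\prec q$, then every shortest $p$–$q$ path of $H$ is increasing in $\Gamma$ by Lemma 8(a). This proves (ii).

### 6.2 Sufficiency

We use the orbit graphs of [1, 14]. For an orbit $Q$ with edge length $w_Q$, let $H_Q$ be the simple graph obtained by contracting all edges outside $Q$. Its vertices are called *classes*, and $[x]$ is the class of $x$.

By Theorem 7, shortest paths of $H$ project to shortest paths of $H_Q$, and

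$$\mu(x,y)=\sum_Qw_Q\,d_Q([x],[y]),\tag{5}$$

where $d_Q$ is the unit-length metric of $H_Q$. Medians project to medians, so $H_Q$ is modular.

**Lemma 22.** *(a) Suppose that $x,y$ are two edges apart in $H$, and that the distinct classes $[x],[y]$ have a common neighbor $C$ in $H_Q$. Then $x,y$ have a common neighbor in $C$.*

*(b) Every 4-cycle of $H_Q$ is the image of a 4-cycle of $H$.*

*Proof.* For any $x,y$ whose classes are distinct and have a common neighbor $C$, the only median of $[x],[y],C$ is $C$. Hence a median of $x,y$ and a point of $C$ lies in $C\cap I(x,y)$. This proves (a).

For (b), let $(A,B,A',B')$ be a 4-cycle of $H_Q$. Choose $b\in B$ and $b'\in B'$ as close as possible. By the preceding observation, some shortest $b$–$b'$ path passes through $A$. Its second vertex $a$ is not in $B$, by the choice of $b,b'$, so it lies in $A$. Likewise, $b$ has a neighbor $a'\in A'$. By (a), the vertices $a,a'$ have a common neighbor in $B'$. ∎

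Assume (i) and (ii). For each orbit $Q$ we construct a modular complex $\Gamma_Q$ that contains $(H_Q,w_Qd_Q)$ isometrically.

- *$Q$ is active.* Apply Lemma 11 to the function that is $+1$ along the oriented edges of $Q$ and 0 outside $Q$. The resulting function $\eta$ is constant on classes. So the orientation of $Q$ induces a well-defined orientation of $H_Q$, which is admissible by Lemma 22(b). Let $\Gamma_Q$ be this oriented graph, with edge length $w_Q$.

- *$Q$ is not active.* Suppose that $H_Q$ has an induced $K_{3,3}^-$. It consists of a 4-cycle together with one further common neighbor for each of its two diagonals. Lift the cycle by Lemma 22(b), and lift the two remaining vertices by Lemma 22(a). The last two lifts are nonadjacent, since their classes are distinct and nonadjacent. This gives an induced $K_{3,3}^-$ in $H$, contradicting (i). Theorem 10 therefore applies to $H_Q$, and after scaling by $w_Q$ it provides $\Gamma_Q$.

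By (5), the space $V$ embeds isometrically in $\prod_Q\Gamma_Q$. Let $\{p,q\}\in F$, with shortest paths directed from $p$ to $q$. Then $[p]\preceq[q]$ in every active coordinate, and $[p]=[q]$ in every other coordinate. So $p\preceq q$ in the product, which is the required extension. ∎

## 7 Open questions

- Theorem 5 excludes an algorithm for testing whether $c(\mu,F)=1$. Enumerating modular complexes gives upper bounds that converge to $c(\mu,F)$. Can $c(\mu,F)$ be computed to any prescribed accuracy?
- The number of points in our reduction grows with the word. Is the existence of a tractable extension decidable for each fixed number of points?
- The extension in Section 6 is a product over all orbits and may be exponentially large. Does a modular metric that has a tractable extension always have one of polynomial size?

## References

[1] H.-J. Bandelt. Networks with Condorcet solutions. *European J. Oper. Res.* 20, 1985.

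[2] Y. Benyamini and J. Lindenstrauss. *Geometric Nonlinear Functional Analysis*, Vol. 1. AMS, 2000.

[3] G. Birkhoff. *Lattice Theory*, 3rd edition. AMS, 1967.

[4] M. R. Bridson and H. Wilton. The triviality problem for profinite completions. *Invent. Math.* 202, 2015.

[5] J. Chalopin, V. Chepoi, H. Hirai and D. Osajda. Weakly modular graphs and nonpositive curvature. *Mem. Amer. Math. Soc.* 268, 2020.

[6] M. Dvorak and V. Kolmogorov. Generalized minimum 0-extension problem and discrete convexity. *Math. Program.* 209, 2025. arXiv:2109.10203.

[7] H. Hirai. Discrete convexity and polynomial solvability in minimum 0-extension problems. *Math. Program.* 155, 2016.

[8] H. Hirai. L-convexity on graph structures. *J. Oper. Res. Soc. Japan* 61, 2018. arXiv:1610.02469.

[9] H. Hirai and Y. Iwamasa. On k-submodular relaxation. *SIAM J. Discrete Math.* 30, 2016.

[10] Y. Iwata, M. Wahlström and Y. Yoshida. Half-integrality, LP-branching, and FPT algorithms. *SIAM J. Comput.* 45, 2016.

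[11] S. Kakutani. Concrete representation of abstract (L)-spaces and the mean ergodic theorem. *Ann. of Math.* 42, 1941.

[12] A. V. Karzanov. Minimum 0-extensions of graph metrics. *European J. Combin.* 19, 1998.

[13] A. V. Karzanov. Metrics with finite sets of primitive extensions. *Ann. Comb.* 2, 1998.

[14] A. V. Karzanov. One more well-solved case of the multifacility location problem. *Discrete Optim.* 1, 2004.

[15] L. Kühne and G. Yashfe. Representability of matroids by c-arrangements is undecidable. *Israel J. Math.* 252, 2022. arXiv:1912.06123.

[16] J. Lindenstrauss and A. Pełczyński. Absolutely summing operators in $\mathcal L_p$-spaces and their applications. *Studia Math.* 29, 1968.

[17] L. Lipshitz. The undecidability of the word problems for projective geometries and modular lattices. *Trans. Amer. Math. Soc.* 193, 1974.

[18] R. Schneider. On the Busemann area in Minkowski spaces. *Beiträge Algebra Geom.* 42, 2001.

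[19] A. M. Slobodskoi. Unsolvability of the universal theory of finite groups. *Algebra and Logic* 20, 1981.

[20] G. A. Willis. Tidy subgroups for commuting automorphisms of totally disconnected groups: an analogue of simultaneous triangularisation of matrices. *New York J. Math.* 10, 2004.

[21] *Finite subsets of CAT(0) spaces.* Preprint, arXiv:2612.45714.
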